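# Least Action Identifies Latent Flows from Unpaired Snapshots without an Isometric Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent flow models explain unpaired single-cell snapshots by $d$-dimensional dynamics seen through a nonlinear decoder. Sun and Zhang proved identifiability up to a similarity when the dynamics minimize a transport action and the decoder is a scaled isometry. Isometry imposes $d(d+1)/2$ equations at each point and excludes every intrinsically curved data manifold. We show that, for generic initial populations, least action can take its place. If the flow has a stable attractor and the action includes cell growth, the model is identifiable up to a similarity among all decoders with a real-analytic Gram matrix. Without growth, one scalar constraint on the decoder suffices, and it cannot be omitted. If $d\ge3$ and the population is observed in two stages with generic landscapes, identifiability holds among **all smooth decoders**, with no need for growth or an attractor. One stage does not suffice for this conclusion.

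## 1 Introduction

Sequencing destroys the cells it measures, so a developmental time course consists of unpaired snapshots. A latent flow model explains them by a differential equation in $\mathbb R^d$ and a decoder $\Phi$. Regulatory quantities read from such a model are meaningful only if the snapshots determine them.

Sun and Zhang [1, Theorem 1] prove that the latent state and the feedback matrix of their model are determined up to a similarity. They assume that the velocity minimizes the Benamou–Brenier action [2], or its version with growth [3, 4], and that

$$J_\Phi^\top J_\Phi=\eta^2 I_d. \tag{1}$$

In their proof, (1) fixes the latent coordinates by itself, and least action then selects the velocity. Condition (1) is restrictive. At their baseline dimension $d=128$ it consists of 8256 equations at each point. It forces the data manifold to be flat, and for expression-only data it forces the inferred regulatory network to be symmetric (Section 4.3).

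We argue in the opposite order. Sufficiently varied snapshots determine an autonomous velocity field without reference to any metric. Least action says that this field is a gradient for the flat metric of the latent space. We prove two rigidity theorems that recover this metric, up to scale, from its gradient flows.

Our contributions are: (1) in the single-population setting of [1], identifiability with no equation imposed on the decoder when there is growth, and with one equation when there is not; (2) identifiability among arbitrary smooth decoders from two stages; (3) counterexamples showing that the additional hypotheses of the first result, and the second stage in the second, cannot be dropped.

## 2 Related Work

**Dynamics from Snapshots.** Identifiability from marginals is known for linear and gradient diffusions [5, 6], and for maps and vector fields acting on several generic densities [7]. Nguyen and Malysheva [8] determine an autonomous drift under a rank condition on differences of scores. Yu and Li [9] prove such a condition generic by prescribing derivatives of the initial density. These results concern a given state space and do not recover hidden coordinates. Our Lemma 6 and Proposition 3(i) adapt the arguments of [8, 9] to unknown growth and unobserved total mass.

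**Identifiable Representations.** One line of work restricts the decoder to local isometries [10], conformal maps [11], or maps close to isometries [12]. Another allows general decoders and assumes conditionally independent latent components with enough variability [13, 14]. A third uses paired observations of a latent diffusion [15]. We use neither independence nor pairs, and our decoders may be far from isometric.

**Gradient Structures.** Brooks and Maas [16] characterize when some Riemannian metric makes a given field the gradient of a given function. Our question is uniqueness among flat metrics. The tools we borrow are classical: the Fischer inner product, as used in normal form theory [17], and Poincaré's method of counting Taylor coefficients [18].

## 3 Model

**Latent Dynamics.** Let $\mathcal Z\subset\mathbb R^d$ be open and connected. As in [1], cells follow an autonomous field $v(z)=g(z)+\mathbf B(M(z)-z)$, with drift $g$, target map $M$ and feedback matrix $\mathbf B$. They grow at rate $r(z)$. Their density, extended by zero outside $\mathcal Z$, satisfies

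$$\partial_t\rho_t+\nabla\cdot(\rho_tv)=r\rho_t \tag{2}$$

in the sense of distributions on $(0,\tau)\times\mathbb R^d$.

**Observations.** The decoder $\Phi$ is a smooth embedding of $\mathcal Z$ into the space of expression profiles and weighted positions. We observe the laws $\Phi_\#p_t$ for $t\in[0,\tau]$, where $p_t=\rho_t/\int\rho_t$. The total mass is not observed.

Two models are *equivalent* if they have the same observed laws and the same data manifold $\Phi(\mathcal Z)=\tilde\Phi(\tilde{\mathcal Z})$. The second requirement follows from the first when the data manifold is the support of the observations, as in [1]. Equivalent models are related by the diffeomorphism

$$T=\tilde\Phi^{-1}\circ\Phi .$$

**Stages.** An *$m$-stage model* has one latent space and one decoder, and $m$ triples $(v_k,r_k,\rho^k_t)$ satisfying (2). Stages may be known developmental windows of one time course, or experimental conditions such as control and treatment. Equivalence is required stage by stage. Unless stated otherwise, $m=1$.

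## 4 Identifiability Theory

We ask when equivalence forces the conclusion of [1, Theorem 1]:

$$T(z)=\lambda Qz+z_0,\qquad \tilde{\mathbf B}=Q\mathbf BQ^\top,\qquad \tilde\Phi\circ T=\Phi, \tag{3}$$

for some $\lambda>0$, $Q\in O(d)$ and $z_0\in\mathbb R^d$. The table summarizes the answers.

| Result | Stages | Requirement on $J_\Phi^\top J_\Phi$ | Conditions on the true model |
|---|---|---|---|
| [1, Theorem 1] | 1 | equal to $\eta^2I_d$ | none further |
| Theorem 1, growth | 1 | analytic | attractor, variability |
| Theorem 1, no growth | 1 | analytic, one equation | attractor, variability |
| Theorem 2, $d\ge3$ | 2 | none | generic landscapes, variability |

### 4.1 Assumptions & Identifiability Theorems

The following assumptions apply to every stage of every model.

**Assumption 1 (Regularity).** *The fields $v,r$ are smooth. The density $\rho\ge0$ is smooth on $[0,\tau]\times\mathcal Z$, with positive and bounded total mass.*

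**Assumption 2 (Least Action).** *The action below is finite and minimal among all, possibly time-dependent, fields that satisfy (2) with the given $\rho$. There are two cases.*

- *Balanced: $r=0$, and $v$ minimizes $\iint|v|^2\rho$.*
- *Unbalanced: $(v,r)$ minimizes $\iint(|v|^2+\kappa r^2)\rho$ for some constant $\kappa>0$.*

**Assumption 3 (Normalization).** *The Jacobian $J_v$ is integrable for the pooled law $\bar p=\tau^{-1}\int_0^\tau p_t\,dt$, and $\mathbf B=-\mathbb E_{\bar p}[J_v]$.*

Apart from smoothness of the densities, these come from Assumptions 2–4 and Remark 4 of [1]. We do not require $\kappa$ to be known. Where the density stays positive, least action makes $v$ locally a gradient $\nabla\psi$ (Lemma 5). We call $\psi$ the *landscape*.

We use three further terms.

- An *attractor* is a point $z_*$ where $v(z_*)=0$ and all eigenvalues of $J_v(z_*)$ have negative real part.
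- A decoder *preserves speed* if $|J_\Phi v|=\eta|v|$ for a constant $\eta>0$.
- Put $\ell_t=\log(p_t/p_0)$. A model is *variable* on an open set $U$ if $\rho>0$ on $[0,\tau]\times U$ and, for a dense set of $z\in U$, there is $z'\in U$ such that the $2d$ functions $t\mapsto\partial_i\ell_t(z)$ and $t\mapsto\partial_i\ell_t(z')$ are linearly independent.

Variability does not depend on coordinates, so it is a property of the observed laws. All proofs are in Appendix A.

**Theorem 1 (One Stage).** *Consider two equivalent models whose Gram matrices $J_\Phi^\top J_\Phi$ and $J_{\tilde\Phi}^\top J_{\tilde\Phi}$ are real-analytic. Suppose that the first has an attractor and is variable on a neighborhood of it. Then both models are balanced or both are unbalanced.*

*(i) If they are unbalanced, (3) holds with $\lambda^2=\tilde\kappa/\kappa$.*

*(ii) If they are balanced and both decoders preserve speed, (3) holds with $\lambda=\eta/\tilde\eta$.*

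*In both cases, $\tilde v\circ T=\lambda Qv$ and $\tilde r\circ T-r$ is constant on $\{\bar p>0\}$.*

**Remark 1.** A decoder satisfying (1) has a constant Gram matrix and preserves speed, so every decoder allowed in [1] is allowed here. Part (i) also allows every analytic embedding, including those given by networks with tanh, softplus or GELU activations. The dynamics need only be smooth.

A second stage removes all remaining restrictions on the decoder.

**Theorem 2 (Arbitrary Smooth Decoders).** *Let $m=2$ if $d\ge3$, let $m=3$ if $d=2$, and put $N=4d(d+6)$. There is a nonzero polynomial $\mathcal P$, depending only on $d$, in the derivatives of orders $1,\dots,N$ of $m$ functions at a point, with the following property.*

*Consider two equivalent $m$-stage models. Suppose that each stage of the first is variable on $\mathcal Z$, and that its landscapes satisfy $\mathcal P[\psi_1,\dots,\psi_m]\ne0$ on a dense subset of $\mathcal Z$. Then (3) holds for every stage with one common similarity, and $\tilde v_k\circ T=\lambda Qv_k$ on $\mathcal Z$.*

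Each stage may be balanced or unbalanced. In both theorems, genericity is asked only of the true model, and the conclusion covers every admissible competitor.

**Proposition 3 (Genericity).**

*(i) Fix smooth $v,r$, an open set $U$ in which $\{v\neq0\}$ is dense, and a smooth $\rho_0$ that is positive on $U$. For Lebesgue-almost every polynomial $P$ of degree at most $4d+3$, any smooth solution of (2) that starts from $\rho_0\exp(e^{-|z|^2}P)$ and stays positive on $U$ is variable on $U$.*

*(ii) Fix smooth $\psi_1,\dots,\psi_m$. For almost all polynomials $P_k$ of degree at most $N$, the landscapes $\psi_k+e^{-|z|^2}P_k$ satisfy $\mathcal P\ne0$ on a dense set.*

### 4.2 Necessity of the Hypotheses

The theorem of [1] needs neither an attractor nor variability. Without (1), these hypotheses can no longer be dropped.

**Proposition 4 (Counterexamples).**

*(a) Let $d\ge2$. Every balanced model on $\mathbb R^d$ with a globally Lipschitz field $v=\nabla\psi$ and bounded second moments has an equivalent model for which $T$ is not a similarity. If $v$ and the Gram matrix are analytic, the second Gram matrix can be taken analytic.*

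*Moreover, both parts of Theorem 1 become false after any one of the following changes:*

*(b) omitting variability;*

*(c) replacing the attractor by a nondegenerate saddle;*

*(d) replacing analytic Gram matrices by $C^\infty$ ones.*

By (a), the speed condition in Theorem 1(ii) cannot be omitted, and two is the least possible number of stages in Theorem 2 for $d\ge3$.

### 4.3 Biological Interpretability: Directed Regulation

Let $\phi$ be the expression component of the decoder, with $J_\phi$ of full column rank. The regulatory network reported in [1, Equation (8)] is

$$R=-J_\phi\,\mathbf B\,(J_\phi^\top J_\phi)^{-1}J_\phi^\top .$$

Under (3) we have $J_{\tilde\phi}\circ T=\lambda^{-1}J_\phi Q^\top$, and hence $\tilde R\circ T=R$. Both theorems therefore identify $R$ exactly.

Since $v$ is a gradient, $\mathbf B$ is symmetric. For expression-only data, (1) then makes $R=-\eta^{-2}J_\phi\mathbf BJ_\phi^\top$ symmetric, so no edge has a direction. Theorem 1(i), in contrast, covers $\phi(z)=Cz$ and $v=-Az$ for any invertible $C$ and positive definite $A$. Here $R=-CAC^{-1}$ can be any diagonalizable matrix with negative eigenvalues. This includes every acyclic network with distinct positive degradation rates.

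## 5 Discussion

**Conclusion.** Least action constrains the latent geometry as well as the velocity. One landscape with growth and an attractor fixes the geometry among analytic decoders. For $d\ge3$, two generic landscapes fix it among all smooth decoders.

**Limitations and Prospects.** As in [1], we assume exact marginals on a time interval, which may be arbitrarily short. We give no sample complexity bounds. The polynomial $\mathcal P$ comes from a dimension count and is not explicit. We do not determine whether two stages suffice when $d=2$.

## Appendix

## A Details on Identifiability Theory

### A.1 Least Action and Variability

The first lemma is the standard optimality condition for the two actions [2–4].

**Lemma 5.** *(i) Under Assumption 2, if $\rho>0$ on $[0,\tau]\times U$, then $v$ is locally a gradient on $U$. In the unbalanced case, $v=\kappa\nabla r$ on $U$.*

*(ii) Conversely, suppose that (2) holds with finite action and that $\psi\in C^\infty(\mathbb R^d)$. If $(v,r)=(\nabla\psi,0)$, respectively $(\nabla\psi,\psi/\kappa)$, wherever $\rho>0$, then the balanced, respectively unbalanced, action is minimal.*

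*Proof.* A finite-action pair is a minimizer exactly when

$$\iint(v\cdot w+\kappa rs)\rho=0 \tag{4}$$

for all $(w,s)\in L^2(\rho)$ with $\nabla\cdot(\rho w)=s\rho$. In the balanced case only $s=0$ is allowed, and the $\kappa$ term is absent.

For (i), take $(w,s)=(h,\nabla\cdot h)/\rho$ with $h\in C_c^\infty(U;\mathbb R^d)$. This gives $v=\kappa\nabla r$. In the balanced case take $h=(\partial_j\chi)e_i-(\partial_i\chi)e_j$ with $\chi\in C_c^\infty(U)$, which gives $\partial_jv_i=\partial_iv_j$.

For (ii), the constraint gives $\iint(w\cdot\nabla\chi+s\chi)\rho=0$ for $\chi\in C_c^\infty(\mathbb R^d)$. Apply this to smooth bounded truncations of $\psi$ multiplied by cutoffs whose gradients tend uniformly to zero. Removing the cutoff and then the truncation yields (4). ∎

For equivalent models, pull the second model back by $T$:

$$\hat v=J_T^{-1}(\tilde v\circ T),\qquad \hat r=\tilde r\circ T,\qquad\hat\rho_t=|\det J_T|\,\tilde\rho_t\circ T .$$

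These satisfy (2) pointwise on $\mathcal Z$.

**Lemma 6.** *If the first model is variable on a nonempty open set $U$, there are constants $b\in\mathbb R$ and $c>0$ such that $\hat v=v$ and $\hat r=r+b$ on $U$, and $\hat\rho_t=ce^{bt}\rho_t$ on $\mathcal Z$.*

*Proof.* Equivalence gives $\hat\rho_t=c(t)\rho_t$ with $c(t)>0$. Evaluating at a point of $U$ shows that $c$ is smooth. Put $b(t)=c'(t)/c(t)$ and $w=\hat v-v$. Dividing the two continuity equations by their densities and subtracting gives

$$w\cdot\nabla\log\rho_t+\nabla\cdot w+b(t)=\hat r-r\quad\text{on }U. \tag{5}$$

Subtracting the case $t=0$ gives $w\cdot\nabla\ell_t=b(0)-b(t)$. Hence

$$w(z)\cdot\nabla\ell_t(z)-w(z')\cdot\nabla\ell_t(z')=0$$

for all $t$ and all $z,z'\in U$. By variability, $w$ vanishes on a dense subset of $U$, and so on $U$. Then (5) shows that $b(t)$ is constant and equal to $\hat r-r$. ∎

### A.2 Proof of Theorem 1

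**Lemma 7 (Rigidity at an attractor).** *Let $v(z)=-Az+O(|z|^2)$, with $A$ symmetric and positive definite. If a smooth map $T$ satisfies $J_T^\top J_Tv=\lambda^2v$ near $0$, with $\lambda>0$, then its Taylor series at $0$ is that of a similarity of ratio $\lambda$.*

*Proof.* The linear terms give $J_T(0)^\top J_T(0)=\lambda^2I$. After composing with a similarity, we may assume $\lambda=1$, $T(0)=0$ and $J_T(0)=I$. After an orthogonal change of coordinates, $A=\operatorname{diag}(a_1,\dots,a_d)$.

Suppose that $T(z)=z+u(z)+O(|z|^{k+1})$, where $u\ne0$ is a homogeneous polynomial map of degree $k\ge2$. Put $S_{ij}=\partial_iu_j+\partial_ju_i$. The terms of degree $k$ in the equation give

$$\sum_ja_jz_jS_{ij}=0\qquad\text{for every }i.$$

Give the space of polynomials the Fischer inner product $\langle z^\alpha,z^\beta\rangle=\alpha!\,\delta_{\alpha\beta}$, for which multiplication by $z_j$ is adjoint to $\partial_j$. Pair the $i$-th equation with $a_iu_i$ and sum:

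$$0=\sum_{i,j}a_ia_j\langle S_{ij},\partial_ju_i\rangle=\frac12\sum_{i,j}a_ia_j\|S_{ij}\|^2 .$$

Thus $S=0$. It follows that $2\partial_j\partial_lu_i=\partial_jS_{il}+\partial_lS_{ij}-\partial_iS_{jl}=0$. Since $k\ge2$, this gives $u=0$, a contradiction. ∎

We now prove the theorem.

**Step 1: Analyticity.** The map $T$ is a smooth isometry between the analytic Riemannian metrics $J_\Phi^\top J_\Phi$ and $J_{\tilde\Phi}^\top J_{\tilde\Phi}$. Their exponential maps are analytic, and near any $z$ we have $T=\widetilde{\exp}_{T(z)}\circ J_T(z)\circ\exp_z^{-1}$. Hence $T$ is analytic.

**Step 2: Matching the landscapes.** By Lemma 6, near the attractor $z_*$ we have $\tilde v\circ T=J_Tv$ and $\tilde r\circ T=r+b$. If exactly one model were balanced, both growth rates would be constant there. Lemma 5 would then make the velocity vanish near $z_*$, which is impossible because $J_v(z_*)$ is invertible. So the models have the same type.

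Write $v=\nabla\psi$ and $\tilde v=\nabla\tilde\psi$ locally. The chain rule gives

$$J_T^\top J_Tv=\nabla(\tilde\psi\circ T).$$

In the unbalanced case we may take $\psi=\kappa r$ and $\tilde\psi=\tilde\kappa\tilde r$, so the right side is $\lambda^2v$ with $\lambda^2=\tilde\kappa/\kappa$.

In the balanced case, speed preservation gives

$$\tilde\eta|J_Tv|=|(J_{\tilde\Phi}\circ T)J_Tv|=|J_\Phi v|=\eta|v|.$$

With $\lambda=\eta/\tilde\eta$, the function $h=\tilde\psi\circ T-\lambda^2\psi$ therefore satisfies $v\cdot\nabla h=0$. Trajectories starting near $z_*$ stay near it and converge to it, so $h$ is constant near $z_*$. In both cases, $J_T^\top J_Tv=\lambda^2v$ near $z_*$.

**Step 3: Global similarity.** The matrix $-J_v(z_*)=-\nabla^2\psi(z_*)$ is symmetric and positive definite. Lemma 7, analyticity and connectedness give $T(z)=\lambda Qz+z_0$ on all of $\mathcal Z$.

**Step 4: Velocity and feedback.** Put $w=\hat v-v$ and $s=\hat r-r-b$. Since $T$ is a similarity and $\hat\rho_t=ce^{bt}\rho_t$, we have $(w,s)\in L^2(\rho)$ and $\nabla\cdot(\rho w)=s\rho$ in distributions. In the balanced case $b=s=0$, and the $\kappa$ terms below are absent.

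The second model's action is a constant multiple of $\iint(|\hat v|^2+\kappa\hat r^2)e^{bt}\rho$. Apply (4) to the first model with the variation $(w,s)$, and to the second with $e^{-bt}(w,s)$. Subtracting gives

$$\iint\big(|w|^2+\kappa s^2+\kappa bs\big)\rho=0 .$$

Testing $\nabla\cdot(\rho w)=s\rho$ against cutoffs tending to $1$ shows that $\iint s\rho=0$. Hence $w=0$ and $s=0$ on the open set $\{\bar p>0\}$. On that set $\tilde v\circ T=\lambda Qv$, so $J_{\tilde v}\circ T=QJ_vQ^\top$. Averaging over $\bar p$ gives $\tilde{\mathbf B}=Q\mathbf BQ^\top$. ∎

### A.3 Proof of Theorem 2

The *$N$-jet* of a map at a point is the list of its derivatives there of order at most $N$. We show that landscapes admitting a non-conformal $T$ have too few free parameters to fill the space of $N$-jets.

Let $\mathcal E[w]$ be a list of polynomials in the derivatives of order at most $s$ of a map $w(y)\in\mathbb R^\nu$, where $y\in\mathbb R^d$. Its *symbol* is the matrix

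$$\sigma_{\mathcal E}(\xi)=\sum_{|\alpha|=s}\frac{\partial\mathcal E}{\partial(\partial^\alpha w)}\,\xi^\alpha .$$

At $y=0$, the vector $\sigma_{\mathcal E}(\xi)c$ is the derivative of $\mathcal E[w](0)$ along any variation $\dot w=c\,(\xi\cdot y)^s/s!+O(|y|^{s+1})$.

**Lemma 8 (Counting).** *Let $s=3$, and fix $\xi\ne0$, $q<\nu$ and $N\ge3$. The smooth local solutions of $\mathcal E[w]=0$ with $\dim\ker\sigma_{\mathcal E}(\xi)\le q$ at $0$ fall into finitely many classes. In each class, the $N$-jet at $0$ is a fixed rational function of at most*

$$q\binom{N+d}{d}+4\nu\binom{N+d-1}{d-1}$$

*parameters, with denominators that do not vanish on the class.*

*Proof.* Choose linear coordinates with $y_1=\xi\cdot y$. Select $\nu-q$ equations $\mathcal E'$ and $\nu-q$ components $w'$ for which $\Delta=\partial\mathcal E'/\partial(\partial_1^3w')$ is invertible at $0$. This selection defines the class. As parameters take the $N$-jets of the other $q$ components, and the derivatives $\partial^\alpha w'(0)$ with $|\alpha|\le N$ and $\alpha_1\le3$. They include the whole 3-jet, so they determine $\Delta$.

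For $\alpha_1\ge4$, apply $\partial^{\alpha-3e_1}$ to $\mathcal E'=0$. This expresses $\Delta\,\partial^\alpha w'$ as a polynomial in the parameters, in derivatives of order below $|\alpha|$, and in the $\partial^\beta w'$ with $|\beta|=|\alpha|$ and $\beta_1<\alpha_1$. Induction on $|\alpha|$, and then on $\alpha_1$, completes the proof. ∎

For vectors $v_1,v_2$ and symmetric matrices $H_1,H_2$, define

$$C(\zeta)=(\zeta\cdot v_2)H_1\zeta-(\zeta\cdot v_1)H_2\zeta .$$

**Lemma 9.** *Let $d\ge3$. There is a nonzero polynomial $\mathcal P_0(v_1,v_2,H_1,H_2)$ such that, when $\mathcal P_0\ne0$, every symmetric matrix $\Gamma$ satisfying $\zeta\wedge\Gamma\zeta\wedge C(\zeta)=0$ for all $\zeta$ is scalar.*

*Proof.* The expression is linear in $\Gamma$ and vanishes for $\Gamma=I$. Injectivity on traceless symmetric matrices follows from the nonvanishing of a maximal minor, so one example suffices.

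Take $v_1=e_1$, $v_2=e_2$, $H_1=e_2e_2^\top$ and $H_2=e_3e_3^\top$. Then $C=\zeta_2^2e_2-\zeta_1\zeta_3e_3$. Write $\omega_{ij}=\zeta_i(\Gamma\zeta)_j-\zeta_j(\Gamma\zeta)_i$. For $i\notin\{2,3\}$, the $(i,2,3)$ component of the identity is

$$\zeta_1\zeta_3\,\omega_{i2}+\zeta_2^2\,\omega_{i3}=0 .$$

By divisibility, $\omega_{i2}=c_i\zeta_2^2$ for a constant $c_i$. This forces $(\Gamma\zeta)_2=\mu\zeta_2$ for some $\mu$, and $(\Gamma\zeta)_i=\mu\zeta_i-c_i\zeta_2$. Symmetry of $\Gamma$ gives $c_i=0$. Then $\omega_{13}=0$, which gives $(\Gamma\zeta)_3=\mu\zeta_3$. Hence $\Gamma=\mu I$. ∎

We now prove the theorem. For $d=2$, set $\mathcal P_0=1$.

**Step 1: The first-order system.** By Lemmas 5 and 6, $T$ carries each $v_k=\nabla\psi_k$ to $\tilde v_k=\nabla\tilde\psi_k$, with locally defined landscapes. Fix a point of $\mathcal Z$ and translate it and its image to $0$. Put

$$F=T^{-1},\qquad a_k=\psi_k\circ F,\qquad G=J_F^\top J_F,\qquad X_k=\nabla\tilde\psi_k .$$

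Since $J_FX_k=v_k\circ F$, the map $w=(F,(a_k)_k,(\tilde\psi_k)_k)$ solves

$$E_k[w]:=GX_k-\nabla a_k=0,\qquad k=1,\dots,m .$$

It has $\nu=d+2m$ components. For $c=(c_F,(\alpha_k)_k,(\beta_k)_k)$ and $u=J_F^\top c_F$, the symbol is

$$\sigma_{E_k}(\xi)c=(\xi\cdot X_k)u+(u\cdot X_k-\alpha_k)\xi+\beta_kG\xi . \tag{6}$$

Suppose that

$$(\xi\cdot X_1)\;\xi\wedge G\xi\ne0 . \tag{7}$$

If $\sigma_E(\xi)c=0$, then (6) with $k=1$ puts $u$ in the span of $\xi$ and $G\xi$, and $u$ determines all $\alpha_k$ and $\beta_k$. Thus $\dim\ker\sigma_E(\xi)\le2$.

**Step 2: An integrability condition.** For $d\ge3$ we must lower this bound to one. Define, for $b_1,b_2\in\mathbb R^d$,

$$S(\xi)(b_1,b_2)=\xi\wedge G\xi\wedge\big[(\xi\cdot X_2)b_1-(\xi\cdot X_1)b_2\big].$$

Write $S(\xi)=\sum_{|\alpha|=3}S_\alpha\xi^\alpha$, where the $S_\alpha$ are polynomials in the first derivatives of $w$. By (6), $S(\xi)\sigma_E(\xi)=0$ identically in $\xi$ and in those derivatives. Consequently the fourth derivatives of $w$ cancel in

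$$K[w]=\sum_{|\alpha|=3}S_\alpha\,\partial^\alpha E[w].$$

So $K$ is a polynomial system of order three, and it vanishes on solutions of $E=0$.

**Step 3: The symbol of $K$.** Put $H_k=\nabla^2\psi_k$. For a smooth function $f$, vary the solution by

$$\dot F=(\nabla f)\circ F,\qquad \dot a_k=2(\nabla f\cdot v_k)\circ F,\qquad \dot{\tilde\psi}_k=0 .$$

Then $\dot G=2J_F^\top(\nabla^2f\circ F)J_F$. The second derivatives of $f$ cancel in $\dot E_k=\dot GX_k-\nabla\dot a_k$, leaving

$$\dot E_k=-2J_F^\top\,(H_k\nabla f)\circ F . \tag{8}$$

Let $J=J_F(0)$, write $\xi=J^\top\zeta$, and choose $f(z)=(\zeta\cdot z)^4/4!$. With coefficients evaluated at $0$,

$$\dot w=c\,(\xi\cdot y)^3/3!+O(|y|^4),\qquad c=(\zeta,\ 2\zeta\cdot v_1,\ 2\zeta\cdot v_2,\ 0,\ 0).$$

Here $u=\xi$ and $\xi\cdot X_k=\zeta\cdot v_k$, so (6) gives $\sigma_E(\xi)c=0$. Since $E[w]$ vanishes identically, $\dot K=\sum S_\alpha\partial^\alpha\dot E$. By (8),

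$$\sigma_K(\xi)c=-2\,S(\xi)(J^\top H_1\zeta,\,J^\top H_2\zeta)=-2\,(\Lambda^3J^\top)\big[\zeta\wedge JJ^\top\zeta\wedge C(\zeta)\big], \tag{9}$$

where $\Lambda^3J^\top$ is the invertible map induced on 3-vectors.

**Step 4: Counting jets.** Call the chosen point *exceptional* if $v_1\ne0$ and $\mathcal P_0\ne0$ there, but $J_T^\top J_T=(JJ^\top)^{-1}$ is not scalar. Then $G$ is not scalar either. Let $\mathcal E$ be the third-order system consisting of all second derivatives of $E$, together with $K$ when $d\ge3$. We claim that at an exceptional point

$$\dim\ker\sigma_{\mathcal E}(\xi)\le m-1\quad\text{for some nonzero }\xi\in\{0,\dots,5\}^d .$$

For $d=2$, the left side of (7) is a nonzero cubic polynomial in $\xi$. It is therefore nonzero somewhere on this grid, and Step 1 applies. For $d\ge3$, Lemma 9 shows that $(\zeta\cdot v_1)\,\zeta\wedge JJ^\top\zeta\wedge C(\zeta)$ is a nonzero polynomial of degree five in $\xi$. At a grid point where it is nonzero, (7) holds and (9) is nonzero. So $\ker\sigma_{\mathcal E}(\xi)$ is a proper subspace of $\ker\sigma_E(\xi)$, which proves the claim.

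Put $D=\binom{N+d}{d}$. Since $4\nu d\le N$, Lemma 8 divides the $N$-jets of $w$ at exceptional points into finitely many classes, each with at most

$$(m-1)D+\frac{4\nu d}{N+d}D\le mD-\binom{N+d-1}{d-1}<m(D-1)$$

parameters. These classes depend only on $d$.

The $m(D-1)$ derivatives of orders $1,\dots,N$ of the functions $\psi_k=a_k\circ F^{-1}$ are rational in the $N$-jet of $w$, with denominators that are powers of $\det J$. On each class they are therefore rational functions of fewer than $m(D-1)$ variables, and so satisfy a nonzero polynomial relation. Let $\mathcal P_1$ be the product of these finitely many relations, and define

$$\mathcal P=\mathcal P_0\,\mathcal P_1\,|v_1\wedge v_2|^2 .$$

Then $J_T^\top J_T$ is scalar wherever $\mathcal P\ne0$.

**Step 5: Global similarity.** By density, $J_T^\top J_T=\mu(z)I$ on all of $\mathcal Z$. Each $\mu v_k=\nabla(\tilde\psi_k\circ T)$ is locally a gradient, as is $v_k$, so $\nabla\mu\wedge v_k=0$. Since $v_1\wedge v_2\ne0$ on a dense set, $\mu$ is a constant $\lambda^2$. A smooth map on a connected open set with $J_T^\top J_T=\lambda^2I$ is a similarity [1, Lemma 3]. Lemma 6 now gives $\tilde v_k\circ T=\lambda Qv_k$ on $\mathcal Z$. Differentiating and averaging gives $\tilde{\mathbf B}_k=Q\mathbf B_kQ^\top$. ∎

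### A.4 Proof of Proposition 3

**(i)** Let $L=v\cdot\nabla$ and $f_t=\partial_t\log\rho_t=r-\nabla\cdot v-L\log\rho_t$. Then $\partial_tf_t=-Lf_t$, so

$$\partial_t^{k+1}\nabla\ell_t\big|_{t=0}=(-1)^k\nabla L^kf_0 .$$

Fix distinct $z,z'\in U$ at which $v\ne0$. The required linear independence holds if the matrix with rows $(\nabla L^kf_0(z),\nabla L^kf_0(z'))$, $0\le k<2d$, is invertible. Its determinant is a polynomial in the $(2d+1)$-jets of the initial log-density at $z$ and $z'$.

This polynomial is nonzero. Near each of the two points choose centered coordinates $y$ with $L=\partial_1$. By integrating in $y_1$, choose the initial log-density so that

$$f_0=\frac{y_1^{n+d}}{(n+d)!}+\sum_{j=0}^{d-2}y_{j+2}\,\frac{y_1^{n+j}}{(n+j)!},$$

with $n=0$ at $z$ and $n=d$ at $z'$. At the center, the differentials of $L^kf_0$ form a basis for $n\le k<n+d$ and vanish for all other $k$. The matrix is then block diagonal and invertible.

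By Hermite interpolation, the affine map from $P$ to the two jets is onto. So the determinant is nonzero for almost every $P$. Apply this to a countable dense set of pairs.

**(ii)** At a fixed point, the map from $(P_k)_k$ to the $N$-jets of the perturbed landscapes is an affine bijection. Hence $\mathcal P\ne0$ there almost surely. Apply this to a countable dense set of points. ∎

### A.5 Proof of Proposition 4

Suppose that a diffeomorphism $T$ carries $\nabla\psi$ to $\nabla\tilde\psi$. Then the decoder $\Phi\circ T^{-1}$, the field $\nabla\tilde\psi$ and the densities $T_\#\rho_t$ reproduce the observations of a balanced model. If also $\tilde\psi\circ T=\psi$, the same holds with growth rates $r=\psi$, $\tilde r=\tilde\psi$ and $\kappa=\tilde\kappa=1$. In each example, Lemma 5(ii) verifies least action, and Assumption 3 defines the feedback matrix.

**(a)** Each flow map of $v$ is a Lipschitz diffeomorphism that preserves $v$, and it is analytic if $v$ is. If one of them is not a similarity, take it as $T$. Otherwise $v$ is affine and the symmetric matrix $J_v$ is scalar, so $v(z)=az+c$. If $a\ne0$, every invertible affine map fixing $-c/a$ preserves $v$. If $a=0$, every invertible linear map fixing $c$ does. Since $d\ge2$, we can choose a non-similarity. In all cases the second moments stay bounded, so the action is finite.

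**(b)** On $\mathbb C$, take $\psi=-|z|^2/2$ and a standard Gaussian $\rho_0$. Define $R(s)$ by $s=\int_0^R\sqrt{1+x^4}\,dx$, and set

$$\Phi_\pm(se^{i\vartheta})=R(s)\,e^{i(\vartheta\pm R(s)^2/2)} .$$

Since $R$ is odd and analytic with $R'>0$, these are analytic diffeomorphisms. They preserve arc length along rays, and hence preserve speed. With or without growth, every $\rho_t$ is radial, so the two decoders give the same observations. Their transition map $z\mapsto e^{iR(|z|)^2}z$ is not a similarity.

**(c)** On $\mathbb C\times\mathbb R$, take $\Phi=\mathrm{id}$ and

$$\psi(y,s)=(s^2-|y|^2)/2,\qquad T(y,s)=(e^{is^2|y|^2}y,\ s).$$

This analytic diffeomorphism commutes with the flow $(e^{-t}y,e^ts)$ and preserves both $\psi$ and $|\nabla\psi|$. It is not a similarity. Proposition 3(i) supplies a compactly supported population that is variable near $0$.

**(d)** We work in the plane with $X=-(x,2y)$. Here *flat* means that all derivatives vanish at the origin. We first construct a nonzero flat solution of

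$$(J_u+J_u^\top)X=0 . \tag{10}$$

For $\zeta\in\mathbb C$, put $p=\zeta^2$ and $q=1+(\zeta-\zeta^2)/2$. Then $p(p-1)+4(p+q-1)(q-1)=0$, and substitution shows that

$$\big(p\,x^{p-1}y^q,\ -(p+q-1)\,x^py^{q-1}\big)$$

solves (10) for $x,y>0$. Extend this field equivariantly under the two coordinate reflections, and by zero on the axes. Call it $u_\sigma$, where $\zeta=(1+i)(\sigma-i/8)$.

For $R\ge0$, on the half-strip $\Sigma_R=\{\operatorname{Re}\sigma\ge R,\ |\operatorname{Im}\sigma|\le1/16\}$, both $\operatorname{Re}p$ and $\operatorname{Re}q$ are at least $\operatorname{Re}\sigma/8$. So for each $k$ and all large $R$, the fields $u_\sigma$ are $C^k$, have zero $k$-jet at the origin, and have $C^k([-1,1]^2)$ norms bounded by a polynomial in $|\sigma|$. Following Mittag-Leffler's classical contour construction, set

$$u=\int_{\partial\Sigma_R}u_\sigma\,\frac{\exp(e^{16\pi\sigma})}{\sigma-\sigma_0}\,d\sigma,\qquad R>\sigma_0\ge1 .$$

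The weight decays doubly exponentially on the horizontal edges. By Cauchy's theorem, $u$ does not depend on $R>\sigma_0$. Hence $u$ is smooth near the origin, is flat, and solves (10).

Moving the contour to $\partial\Sigma_0$ writes $u(1,1)$ as $\pm2\pi i\exp(e^{16\pi\sigma_0})u_{\sigma_0}(1,1)$ plus a term bounded in $\sigma_0$. So $u(1,1)\ne0$ for large $\sigma_0$. The integral converges locally uniformly for complex $\log x$ and $\log y$, so $u$ is analytic in the open quadrant. It therefore vanishes on no neighborhood of the origin. Replace $u$ by a real or imaginary part with the same property.

Next put $F_\pm=\mathrm{id}\pm u$, as in the classical passage from an infinitesimal bending to a pair of isometric surfaces. By (10), $\omega=J_{F_\pm}^\top J_{F_\pm}X$ is the same for both signs. Regard $\omega$ as a one-form. In the coordinates $(x,\sqrt2y)=s(\cos\vartheta,\sin\vartheta)$,

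$$\omega=-s(1+h_1)(ds-h_2\,d\vartheta),$$

where $h_1,h_2$ are flat and, by reflection symmetry, $h_2$ is odd in $\vartheta$. Small solutions of $ds/d\vartheta=h_2$ are even in $\vartheta$, so they agree at $\pm\pi$ and close up.

Let $s_0$ be the value at $\vartheta=0$ of the solution through a given point. Then $s_0-s$ is flat. Thus $\Psi=-s_0^2/2$ is smooth, and $d\Psi=\mu\omega$ with $\mu-1$ flat. The field $V=\mu X$ satisfies

$$J_{F_\pm}^\top J_{F_\pm}V=\nabla\Psi .$$

Hence $F_\pm$ carries $V$ to $\nabla(\Psi\circ F_\pm^{-1})$, and $|J_{F_+}V|=|J_{F_-}V|$.

The map $T=F_-\circ F_+^{-1}$ therefore conjugates two gradient flows with an attractor at $0$, and preserves landscape and speed. It has the Taylor series of the identity but differs from the identity on every neighborhood of $0$, so it is not a similarity. To finish, take $\mathcal Z$ to be a small connected forward-invariant neighborhood of $0$, take $\Phi=\mathrm{id}$, and use Proposition 3(i) to choose a compactly supported population that is variable near $0$. ∎
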